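\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Deterministic Truthful Approximation Scheme for Heterogeneous Spectrum Auctions with Local Package Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary spectrum market contains many channels, each with its own idle times and its own interference pattern. A user asks for some amount of time inside a window, may accept several alternatives, and may need service in several neighboring cells together. Even for one cell, one window and one request per user, the best published factor that we know for a deterministic truthful polynomial-time auction with arbitrarily many unequal channels is $2+\varepsilon$.

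In this paper, we give a deterministic truthful auction that obtains a $1-\varepsilon$ fraction of the optimal social efficiency in polynomial time, for every fixed $\varepsilon>0$, when the market is \emph{local}. Local means that cells and window endpoints lie on a grid, and that the interference range, the number of band types, and the extent of each user's bid in space and time are bounded by a constant. The numbers of users, channels, cells and periods are arbitrary. Each user submits an explicit list of alternative packages, with at most one job per cell in a package, and the whole list is private. A special case is a deterministic truthful approximation scheme for multiple knapsack with multi-minded bidders. We also show that the allocation problem becomes APX-hard if any one of the bounds is removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Licensed channels are idle at many times and places, and an auction lets their owner lease these gaps to the users who value them most. Such an auction should be \emph{truthful}, so that no user gains from a false bid, and it should have high \emph{social efficiency}. The Vickrey-Clarke-Groves (VCG) mechanism has both properties but must solve an NP-hard problem. An approximation algorithm put in its place usually destroys truthfulness. The basic question is therefore how much efficiency a fast truthful auction has to give up.

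Huang, Sun, Li, Xu, Zhou and Huang \cite{huang} posed this question for \emph{heterogeneous channels} and \emph{flexible time requests}. In their model a job needs a given amount of time on one channel, in any number of pieces, between its arrival and its deadline. They proposed a greedy auction with factor $6+4\sqrt2$ for an isolated market in which all users conflict. They left open both general conflict graphs and users whose requests depend on each other across markets.

The main obstacle is the number of channels. With one cell and one window, the problem is already multiple knapsack. A truthful approximation scheme is known for a constant number of knapsacks \cite{bkv}. For arbitrarily many unequal knapsacks, the best published deterministic factor that we know is the $2+\varepsilon$ of Chekuri and Gamzu \cite{cg}, and it requires single-minded bidders. If a bidder has several alternatives with different private values, monotonicity and critical prices no longer suffice. The deterministic schemes known for such bidders treat a constant number of pools of supply \cite{dn,ktv}.

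In this paper, we remove this obstacle and make three contributions.
\begin{itemize}
\item For a constant number of cells, periods and band types, we design a deterministic truthful polynomial-time approximation scheme (PTAS) for any number of heterogeneous channels (Theorem~\ref{thm:bounded}). Windows consist of whole periods. Each channel has its own conflict graph, and each user submits an explicit list of packages with at most one job per cell.
\item We extend the scheme to any number of grid cells and periods, provided that the interference range and the extent of each user's bid are bounded (Theorem~\ref{thm:main}). For such markets, spatial reuse, dependence across cells and truthfulness together cost an arbitrarily small fraction of the optimum.
\item We show that each bound is needed for a PTAS unless $\mathrm P=\mathrm{NP}$, even if users are honest (Theorem~\ref{thm:hard}). In particular, the model of \cite{huang} with unrestricted windows, which our scheme does not cover, is APX-hard.
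\end{itemize}

The main idea is to arrange the market on a binary tree before any bid is read. Every node holds a constant number of channels, with the large channels near the root. Every user is hashed to a leaf and is served at nodes on the path to that leaf. Short jobs draw on a common pool that is accounted for separately along each path. Only logarithmically many bits then have to cross a tree edge, so we can optimize \emph{exactly} over all such allocations and charge VCG prices. A second-moment argument shows that one of polynomially many arrangements is nearly optimal. The exponent of the running time is very large, so the result concerns what is possible in polynomial time, and we report no simulations.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:bounded} and~\ref{sec:network} contain the two mechanisms, and Section~\ref{sec:hard} proves the hardness results. Earlier work is discussed in Section~\ref{sec:lit} and open questions in Section~\ref{sec:concl}.

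\section{Preliminaries}\label{sec:prelim}

\subsection{Spectrum Auction Model}

An auctioneer offers $m$ channels to $n$ users. The licensed region is a finite set of \emph{cells}, identified with points of $\mathbb Z^2$. Time is divided into \emph{periods} $[\tau,\tau+1)$ with $\tau\in\mathbb Z$. Channel $i$ has a band type $\beta_i$ and a conflict graph $\mathcal G_i$ on the cells. In each cell $c$ it has a set $A_{i,c}$ of idle times, which is a finite union of intervals with arbitrary rational endpoints. These data are public, and there is no reserve price.

A \emph{lease} in cell $c$ consists of one channel $i$ and a finite union of intervals inside $A_{i,c}$. An \emph{allocation} gives each user at most one lease per cell. Two leases on channel $i$ must be disjoint in time if their cells are equal or adjacent in $\mathcal G_i$.

\subsection{Package Bidding Model}

A \emph{job} $(c,B,\Omega,t)$ names a cell $c$, a set $B$ of acceptable band types, a window $\Omega$ with integer endpoints, and a rational length $t>0$. A lease in $c$ satisfies the job if its band type is in $B$ and it contains at least $t$ units of time in $\Omega$. A \emph{package} is a nonempty set of jobs in distinct cells. Different jobs of a package may use different channels.

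A \emph{bid} is a finite list of packages with nonnegative rational values. The value $v_j(X)$ of user $j$ for an allocation $X$ is the largest value of a listed package whose jobs are all satisfied by its leases, or $0$ if there is none.

For an integer $r\ge1$, the market is \emph{$r$-local} if:
\begin{enumerate}
\item there are at most $r$ band types;
\item cells adjacent in some $\mathcal G_i$ are at $\ell_\infty$-distance at most $r$;
\item the pairs (cell, period) covered by the jobs of any one bid lie in an $r\times r\times r$ box of $\mathbb Z^3$.
\end{enumerate}
The position of the box is private. A user may report any list that satisfies the third condition.

\subsection{Economic Requirements and Design Target}

The utility of a user is its true value minus its payment. An auction is \emph{truthful} if reporting the true list maximizes this utility, whatever the others report. This covers false values, lengths, windows, cells and band types, in either direction. It is \emph{individually rational} if a truthful user never has negative utility. The social efficiency of $X$ is $\sum_jv_j(X)$, and $\OPT$ is its maximum.

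We use the standard maximal-in-range principle \cite{nr}.

\begin{lemma}\label{lem:vcg}
Let $\mathcal R$ be a nonempty set of allocations that does not depend on the bids. Choose $X^*\in\mathcal R$ of maximum reported efficiency, and charge user $j$
\begin{equation}\label{eq:pay}
\max_{X\in\mathcal R}\sum_{j'\ne j}v_{j'}(X)-\sum_{j'\ne j}v_{j'}(X^*),
\end{equation}
computed from the reports. This auction is truthful and individually rational, and its payments are nonnegative.
\end{lemma}
\begin{IEEEproof}
The first term of \eqref{eq:pay} does not depend on the bid of $j$. Apart from this term, the utility of $j$ is the efficiency of $X^*$ under the true list of $j$ and the reports of the others. A truthful report maximizes that quantity over $\mathcal R$, and the maximum is at least the first term. The payment is nonnegative because $X^*\in\mathcal R$.
\end{IEEEproof}

Our target is a range $\mathcal R$ that always contains a nearly optimal allocation and admits exact optimization in polynomial time.

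\section{Auction Mechanism Design for a Bounded Market}\label{sec:bounded}

In this section the numbers of cells, periods and band types are constant, while $n$ and $m$ are arbitrary.

\subsection{Bounded Market Model}

A \emph{good} is a triple (cell, period, band type). Let $Q$ be the set of goods and $q=|Q|$. We describe a lease by its channel and by the vector $x\in\mathbb R_{\ge0}^Q$ of the amounts of time it contains. A \emph{class} is a nonempty set $W$ of goods of one cell, and $k\le2^q$ is the number of classes. A job becomes a pair $(W,t)$, which is satisfied when $x(W)=\sum_{a\in W}x_a\ge t$. Thus values depend only on the vectors.

Let $P_i$ be the set of total vectors that channel $i$ can deliver. To describe it, cut the periods at all endpoints of the sets $A_{i,c}$. For each resulting interval $E$, and each independent set $I$ of $\mathcal G_i$ whose cells are idle throughout $E$, take a variable $f_{E,I}\ge0$. Then $P_i$ is given by
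\[
\sum_If_{E,I}\le|E|,\qquad
0\le x_{(c,\tau,\beta_i)}\le\sum_{E\subseteq[\tau,\tau+1)}\ \sum_{I\ni c}f_{E,I},
\]
with all coordinates of other band types equal to zero. A collection of lease vectors can be scheduled on channel $i$ exactly when their sum lies in $P_i$. Indeed, we run each set $I$ for time $f_{E,I}$ and divide the time of each cell and period among its leases.

From now on we use only that $P_i$ is a nonempty downward closed polytope in $\mathbb R^Q_{\ge0}$, described by a linear program of polynomial size. Put $\Delta_i(W)=\max\{x(W):x\in P_i\}$. We write $a$ for the class $\{a\}$.

Fix $\varepsilon\in(0,1)$. The following constants depend only on $q$ and $\varepsilon$:
\begin{align*}
L&=\lceil6q/\varepsilon\rceil,&\kappa&=32L^3,\\
\gamma&=12k\kappa L,&g&=(\gamma+1)L,\\
G&=q(g+1),&w&=2(G+1)L^3,\\
R&=2kLw,&K&=2L(GR+q\kappa).
\end{align*}
Since $g\ge16kL$ and $w\ge512kL^2$, we have $R/g\le w/8$ and $\sqrt{LR}\le w/16$. Hence
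\begin{equation}\label{eq:const}
w/4\ \ge\ R/g+1+\sqrt{LR}.
\end{equation}
We also set $M=\gamma(n+R)$ and $N=2M(2n+\gamma)$. Let $H$ be the least positive integer with $2^H\ge\max(n,m)$.

\subsection{Spectrum Allocation Mechanism}

\emph{The channel table.} Take a table with $R$ rows and $2^{H+1}-1$ columns. Divide the rows into $L$ \emph{teams}. In each team, assign $2w$ rows to each of the $k$ classes. Fill the table column by column. An entry in a row of class $W$ receives an unused channel with the largest $\Delta_i(W)$. When the channels run out, we use null channels with $P_i=\{0\}$.

The first column is \emph{block} $0$, the next two are block $1$, and so on, so that block $p\le H$ has $2^p$ columns. Let $D_p(W)$ be the largest $\Delta_i(W)$ in blocks $p,\dots,H$, and let $D_{H+1}(W)=0$. If channel $i$ lies in block $p$ and in a row of class $W$, the filling rule gives
\begin{equation}\label{eq:order}
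\Delta_i(W)\ge D_{p+1}(W).
\end{equation}

\emph{Layouts.} The nodes of our tree are the binary strings $z$ of length $|z|\le H$. We write $z'\sqsubseteq z$ if $z'$ is a prefix of $z$, possibly $z$ itself. Identify the leaves with the field $\mathbb F_{2^H}$, and the users with distinct field elements. A \emph{layout} consists of a polynomial $h$ of degree at most two over this field and strings $\xi_1,\dots,\xi_R\in\{0,1\}^H$.

User $j$ is placed at the leaf $h(j)$, and is \emph{below} every node $z\sqsubseteq h(j)$. Label the columns of block $p$ by the strings of length $p$. The channel in row $\rho$ and column $b$ of that block is placed at the bitwise sum of $b$ and the first $p$ bits of $\xi_\rho$. Every node therefore holds exactly one channel of each row.

There are $2^{H(R+3)}$ layouts, a polynomial number. In a uniformly random layout:
\begin{itemize}
\item the leaves of any three distinct users are independent and uniform \cite{wc}, and are independent of the $\xi_\rho$;
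\item the $R$ channels at a fixed node of depth $p$ are independent, and each is uniform in its row of block $p$.
\end{itemize}
Randomness is used only in the analysis. The mechanism tries every layout.

\emph{Plans.} A \emph{plan} specifies a layout, a unit $u_a\in\{2^e:e\in\mathbb Z\}$ for each good $a$, donations and leases.

Each channel $i$ \emph{donates} an amount $y_{i,a}$ of each good $a$ to a pool. If $i$ is in block $p$, this amount is either $D_{p+1}(a)$ or a member of
\[
\begin{cases}
\{0,1,\dots,N\}\cdot u_a,&p=0,\\
\{0,1,\dots,g\}\cdot D_p(a)/g,&p\ge1.
\end{cases}
\]

Each user $j$ has at most one lease per cell, and each of its leases is \emph{issued} at some node $z\sqsubseteq h(j)$. A \emph{direct} lease is any vector on the goods of the cell, on one of the channels at $z$. A \emph{pooled} lease contains only one good $a$, and its \emph{size} is one of $u_a,2u_a,\dots,Nu_a$. Its channel is chosen later.

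Let $\mathrm{vol}_a(z)$ be the total size of the pooled leases of good $a$ issued at $z$. With $(x)^+=\max(x,0)$, define the use and the supply along a path by
\begin{align*}
U_a(z)&=\sum_{z'\sqsubseteq z}2^{|z'|}\,\mathrm{vol}_a(z'),\\
S_a(z,s)&=\sum_{z'\sqsubseteq z}2^{|z'|}\sum_{i\text{ at }z'}(y_{i,a}-s)^+.
\end{align*}
A plan must satisfy three conditions.
\begin{itemize}
\item[(P1)] On each channel $i$, the direct leases and the donation vector add up to a point of $P_i$.
\item[(P2)] For each node $z$, at most $K$ users below $z$ have a lease issued at a node $z'\sqsubseteq z$.
\item[(P3)] If $z$ issues pooled leases of good $a$, and $s$ is the largest of their sizes, then $U_a(z)\le S_a(z,s)$.
\end{itemize}
The set of plans does not depend on the bids. Deleting a lease from a plan leaves a plan, because $S_a(z,s)$ is nonincreasing in $s$.

\begin{lemma}\label{lem:feasible}
In every plan, the pooled leases can be packed into the donations in polynomial time, each on a single channel. Hence every plan yields an allocation.
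\end{lemma}
\begin{IEEEproof}
Fix a good $a$ and a number $s>0$. Let $F(z)$ be the total size of the pooled leases of good $a$ issued at $z$ whose size is at least $s$. We claim that every leaf $\lambda$ satisfies
\[
\sum_{z'\sqsubseteq\lambda}2^{|z'|}F(z')\le S_a(\lambda,s).
\]
This is clear if the left side is zero. Otherwise, let $z\sqsubseteq\lambda$ be the deepest node with $F(z)>0$. The left side is at most $U_a(z)$. By (P3), this is at most $S_a(z,s)\le S_a(\lambda,s)$.

A node $z'$ is a prefix of a $2^{-|z'|}$ fraction of the leaves. Averaging over $\lambda$ therefore gives
\begin{equation}\label{eq:pool}
\sum_zF(z)\le\sum_i(y_{i,a}-s)^+.
\end{equation}
Now take the pooled leases of good $a$ in order of nonincreasing size, and put each into any donation that has room for it. Suppose that a lease of size $s$ finds no room. Then every donation already holds at least $(y_{i,a}-s)^+$, all of it in leases of size at least $s$. Together with the current lease, this contradicts \eqref{eq:pool}. So all leases are packed, and (P1) makes the result an allocation.
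\end{IEEEproof}

\begin{lemma}\label{lem:dp}
For fixed $q$ and $\varepsilon$, a plan of maximum reported efficiency can be computed in deterministic polynomial time. It gives leases only to users with a nonempty list.
\end{lemma}
\begin{IEEEproof}
In an optimal plan, choose a best satisfied package for each user who has one, and delete all leases that these packages do not need. Let $t_{\min}$ be the least reported length. If a pooled lease of good $a$ remains, then $t_{\min}/N\le u_a\le D_0(a)$. Otherwise we may cancel all donations of $a$ and set $u_a=1$. This leaves polynomially many powers of two for each unit. We enumerate the units and the layout, and run a dynamic program on the tree.

A \emph{state} at node $z$ has three parts:
\begin{enumerate}
\item the donations at all proper ancestors of $z$;
\item the values $U_a$ at the parent of $z$, taken to be zero if $z$ is the root;
\item a \emph{record} of the users below $z$ that have a lease issued above $z$, giving for each its chosen package and the jobs of that package already served.
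\end{enumerate}
The first part has at most $(N+2)^{qR}(g+2)^{qRH}$ possibilities. This is polynomial because $H=O(\log(n+m))$. Each $U_a/u_a$ is an integer between $0$ and $nN2^H$. The record has at most $K$ users, and a package has at most $q$ jobs. So there are polynomially many states.

A \emph{decision} at $z$ fixes the donations of its $R$ channels. It may add further users below $z$ to the record, each with a package from its list, as long as the record has at most $K$ users. It then selects some unserved jobs of the recorded packages. Each selected job $(W,t)$ is either assigned to a channel at $z$, or given a pooled lease of size at least $t$ in a good of $W$. There are polynomially many decisions. The existence of direct leases that satisfy the assigned jobs and (P1) is one linear program per channel. Condition (P3) can be read from the state and the decision, and the bound on the record is (P2).

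At a leaf, a valid decision earns the values of the recorded packages that are now complete. At an inner node, it determines the states of the two children, each recorded user passing to the child above its leaf. The decision earns the sum of the optimal values of these states. This recursion is exact: the two subtrees share no user and no channel, and their conditions depend on the ancestors only through the states.

Every solution of the program is a plan whose efficiency is at least the amount earned. The reduced optimal plan from the first paragraph is a solution that earns its full efficiency. The program therefore finds an optimal plan.
\end{IEEEproof}

\subsection{Payment Calculation}

We apply Lemma~\ref{lem:vcg} to the allocations that come from plans. The maximum in \eqref{eq:pay} is found by running Lemma~\ref{lem:dp} with an empty list for user $j$ and with $n$ unchanged. Algorithm~\ref{alg:auction} summarizes the auction.

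\begin{algorithm}
\caption{Auction for a Bounded Market}\label{alg:auction}
\begin{algorithmic}[1]
\STATE Build the channel table from the public data.
\FOR{every layout and every candidate choice of units}
\STATE Compute a best plan by dynamic programming.
\ENDFOR
\STATE Keep the best plan found.
\STATE Pack its pooled leases by Lemma~\ref{lem:feasible}, and schedule every channel.
\STATE Charge every user the amount \eqref{eq:pay}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

It remains to show that restricting the auction to plans loses little.

\begin{lemma}\label{lem:approx}
For all bids, some plan has efficiency at least $(1-\varepsilon)\OPT$.
\end{lemma}
\begin{IEEEproof}
Take an optimal allocation and a best satisfied package of each winner. From now on a job means a job of one of these packages, and its \emph{weight} is the value of its package. The total weight $\Phi$ is at most $q\cdot\OPT$. We construct a plan that serves all jobs except for a set of weight at most $6\Phi/L$. Every lost package contains a lost job, so this plan has efficiency at least $\OPT-6\Phi/L\ge(1-\varepsilon)\OPT$. We will often use that jobs in the same cell belong to distinct users.

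\smallskip
\emph{Step 1: Pure jobs and empty rows.}
Delete the unneeded leases. Trim the vector of each job $(W,t)$ so that it is supported on $W$ and has sum $t$. On one channel, consider all such choices of vectors that do not increase the total of any good. They form a polytope with nonnegative variables, one equation per job and $q$ further inequalities. At a vertex, the number of positive variables exceeds the number of jobs by at most $q$. We may thus assume that all but at most $q$ jobs on each channel are \emph{pure}, that is, use only one good.

Next, discard all jobs on the channels of the team that carries the least weight. This loses at most $\Phi/L$. For each class $W$, call $w$ of the rows of class $W$ in this team \emph{spare} rows. For each good $a$, call the other $w$ rows of class $a$ \emph{donor} rows. A donor channel for $a$ in block $p$ donates $D_{p+1}(a)$ of that good, which is possible by \eqref{eq:order}. The emptied team makes no other donation.

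\smallskip
\emph{Step 2: Small jobs and donations.}
For each remaining channel $i$ and each good $a$, sort the pure jobs that use $a$ on $i$ by nonincreasing length. Cut the list into runs of $L$ jobs, the last possibly shorter, and discard a job of least weight from each complete run. This loses at most $\Phi/L$ in total.

The survivors after the first $\gamma+1$ runs are the \emph{small} jobs of good $a$. All other surviving jobs, including those that are not pure, are \emph{large}. A channel has at most $q+qg=G$ large jobs. A small job has at least $g$ predecessors in its list. So if it comes from block $p$, its length satisfies
\begin{equation}\label{eq:small}
t\le D_p(a)/g.
\end{equation}

Let $t^{\rm sum}_{i,a}$ and $t^{\max}_{i,a}$ be the total and the largest length of the small jobs of good $a$ on $i$, both zero if there is none. Put
\begin{equation}\label{eq:ybar}
\bar y_{i,a}=(1+1/L)\,t^{\rm sum}_{i,a}+\gamma\,t^{\max}_{i,a}.
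\end{equation}
This is at most the total length of the small and the discarded jobs in the list. To see it, suppose that a small job exists. The jobs discarded from the first $\gamma$ runs each have length at least $t^{\max}_{i,a}$. The job discarded from any later run has at least $1/L$ times the total length of the following run.

If good $a$ has small jobs, let $t^*_a$ be their largest length, and let $u_a$ be the power of two with
\begin{equation}\label{eq:unit}
t^*_a/(2M)<u_a\le t^*_a/M.
\end{equation}
Otherwise let $u_a=1$. Obtain $y_{i,a}$ by rounding $\bar y_{i,a}$ down to a multiple of $u_a$ in block $0$, and to a multiple of $D_p(a)/g$ in block $p\ge1$. These donations are allowed, because a nonzero $\bar y_{i,a}$ is at most $D_p(a)$ and at most $(2n+\gamma)t^*_a\le Nu_a$.

The \emph{size} $\hat t$ of a small job is its length rounded up to a multiple of $u_a$. It is at most $2Mu_a\le Nu_a$. Sort all small jobs of good $a$, over all channels, by nonincreasing length. Give the first $\kappa$ of them \emph{level} $0$, the next $2\kappa$ level $1$, the next $4\kappa$ level $2$, and so on. There are at most $n\le2^H$ such jobs, so no level exceeds $H$.

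\smallskip
\emph{Step 3: Seats for large jobs.}
Call the channel and vector of a large job a \emph{seat}. The large jobs of block $0$ keep their seats and have level $0$.

For $p\ge1$ and each class $W$, sort the large jobs of class $W$ in block $p$ by nonincreasing length. Cut the list into \emph{groups} of $w2^{p-1}$ jobs, the last possibly smaller. Every group but the first is offered the seats of the preceding group, and its jobs have level $p$. The first group is offered one new seat on each of the $w2^{p-1}$ spare channels of class $W$ in block $p-1$, and its jobs have level $p-1$. By \eqref{eq:order}, a new seat can be chosen with support in $W$ and sum $D_p(W)$.

Each group now has $w2^{p-1}$ seats of its own, and any of them satisfies any of its jobs. If the group has level $\ell$, its seats are on channels of block $\ell$. No channel has more than $G$ seats. Finally, discard jobs of least weight from each group until at most $(1-1/L)w2^{p-1}$ remain, keeping all the seats. Since $L$ divides $w$, this loses at most $\Phi/L$.

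\smallskip
\emph{Step 4: A random layout.}
Call the jobs that remain \emph{candidates}. Nothing so far depends on the layout, which we now choose uniformly at random. Let $J$ be a candidate of level $\ell$ that belongs to user $j$. Its \emph{node} is the prefix $z$ of $h(j)$ of length $\ell$. We say that $J$ \emph{fails} if one of the following happens.
\begin{itemize}
\item[(a)] At least $K$ other users below $z$ have a candidate of level at most $\ell$.
\item[(b)] $J$ is in a group, and this group has more candidates than seats at $z$.
\item[(c)] $J$ is a small job of good $a$ and $\hat U>S_a(z,s)$. Here $s$ is the largest size of a small job of good $a$ and level $\ell$, and $\hat U$ is the value that $U_a(z)$ would have if every small job received a pooled lease of its size at its node.
\end{itemize}
Serve each candidate that does not fail at its node. A large job takes one of its seats there as a direct lease, and a small job takes a pooled lease of its size.

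This is a plan. By (b), no seat needs to be used twice, and the seats and donations fit together on each channel by Steps 1--3. This gives (P1). Condition (P3) follows from (c), since the actual use is at most $\hat U$ and the actual largest size is at most $s$. For (P2), fix a node $z_0$. Among the served jobs of level at most $|z_0|$ whose users are below $z_0$, take one of largest level. All these users are below its node, so by (a) there are at most $K$ of them.

We show that (a), (b) and (c) have probability at most $1/L$, $1/L$ and $2/L$, respectively. We condition on $h(j)$ throughout. Then $z$ is fixed, and the leaves of the other users are uniform and pairwise independent.

\smallskip
\emph{Event (a).}
The large candidates of level $\ell'$ number at most the seats in block $\ell'$. So there are at most $(GR+q\kappa)2^{\ell'}$ candidates of level $\ell'$. Another user is below $z$ with probability $2^{-\ell}$. The expected number of users counted in (a) is thus at most $2(GR+q\kappa)=K/L$, and Markov's inequality applies.

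\smallskip
\emph{Event (b).}
Let $Y$ be the number of seats of the group at $z$, and let $\mu=\E Y$, which is $w$ or $w/2$. As $Y$ is a sum of independent variables in $[0,G]$, we have $\Var\,Y\le G\mu$. Let $Y'$ be the number of other candidates of the group at $z$. It is independent of $Y$, with $\E Y'\le(1-1/L)\mu$ and $\Var\,Y'\le\mu$. Event (b) means that $Y'\ge Y$. By Chebyshev's inequality, its probability is at most
\[
\frac{(G+1)\mu}{(\mu/L)^2}\le\frac{2(G+1)L^2}{w}=\frac1L.
\]

\smallskip
\emph{Event (c): the use.}
We now consider only the small jobs of good $a$ and level at most $\ell$. Let $V$ be their total size, and write $D_p=D_p(a)$. A job of level $\ell'\ge1$ and size $\hat t$ is preceded by a full level of $\kappa2^{\ell'-1}$ jobs that are at least as large. Hence
\begin{equation}\label{eq:term}
2^{\ell'}\hat t\le2V/\kappa .
\end{equation}
In particular $2^\ell s\le V$, which also holds for $\ell=0$.

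In $\hat U$, the jobs of level $0$ contribute their sizes. If $\ell\ge1$, then $J$ contributes a constant that is at most $2V/\kappa$. Every other job, of level $\ell'\ge1$, contributes $2^{\ell'}\hat t$ with probability $2^{-\ell'}$, and these events are pairwise independent. By \eqref{eq:term},
\[
\E\hat U\le V+2V/\kappa,\qquad\Var\,\hat U\le2V^2/\kappa .
\]
Since $\kappa=32L^3$, Chebyshev's inequality with deviation $V/(4L)$ shows that, with probability at least $1-1/L$,
\begin{equation}\label{eq:use}
\hat U\le\Bigl(1+\frac1{2L}\Bigr)V .
\end{equation}

\smallskip
\emph{Event (c): the supply.}
Call one of these jobs \emph{substantial} if its length is at least $s/\gamma$, and let $V'$ be the total length of the substantial jobs. The longest job is substantial, since $s\le2t^*_a$. There are fewer than $\kappa2^{\ell+1}$ other jobs, so their total length is at most $2\kappa V/\gamma$. Sizes exceed lengths by at most $nu_a$ in total. Also $(n+R)u_a\le t^*_a/\gamma\le V/\gamma$ by \eqref{eq:unit}. Therefore
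\begin{equation}\label{eq:subst}
V'-Ru_a\ge\Bigl(1-\frac{2\kappa+1}{\gamma}\Bigr)V\ge\Bigl(1-\frac1{4L}\Bigr)V .
\end{equation}

Let $p^*$ be the last block from which a substantial job comes. Put
\[
p_0=\min(p^*,\ell),\quad p_1=\min(p^*,\ell+1),\quad Z=\sum_{p=1}^{p_1}2^pD_p .
\]
For $1\le p\le p_1$, inequality \eqref{eq:small} gives $D_p\ge gs/\gamma\ge2s$. The prefix of $z$ of length $p-1$ holds $w$ donor channels for $a$, each donating $D_p$. So in every layout the donors contribute to $S_a(z,s)$ at least
\begin{equation}\label{eq:donor}
\sum_{p=1}^{p_1}2^{p-1}w\,D_p/2=wZ/4 .
\end{equation}

Let $T$ be the contribution to $S_a(z,s)$ of the channels in blocks $0,\dots,p_0$ outside the emptied team. A channel of block $p$ lies on the path to $z$ with probability $2^{-p}$. Hence $\E T=\sum_i(y_{i,a}-s)^+$, summed over these channels. We bound this sum by three observations.
\begin{itemize}
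\item If a substantial job comes from channel $i$, then $\bar y_{i,a}-s\ge(1+1/L)t^{\rm sum}_{i,a}$ by \eqref{eq:ybar}.
\item Rounding the donations loses at most $Ru_a$ in block $0$, and at most $RZ/g$ in blocks $1,\dots,p_0$ together.
\item Substantial jobs come from blocks after $p_0$ only if $p_0=\ell$ and $p_1=\ell+1$. By \eqref{eq:small}, their total length is then at most $\kappa2^{\ell+1}D_{\ell+1}/g\le Z/2$.
\end{itemize}
It follows that
\begin{equation}\label{eq:mean}
\E T\ge(1+1/L)V'-Ru_a-(R/g+1)Z .
\end{equation}
The contribution of block $0$ to $T$ is constant. That of block $p\ge1$ is $2^p$ times a sum of at most $R$ independent variables in $[0,D_p]$. Standard deviations are subadditive even for dependent summands, so that of $T$ is at most $\sqrt R\,Z$. With probability at least $1-1/L$ we therefore have $T\ge\E T-\sqrt{LR}\,Z$. In this case \eqref{eq:donor}, \eqref{eq:mean} and \eqref{eq:const}, followed by \eqref{eq:subst}, give
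\begin{align*}
S_a(z,s)&\ge(1+1/L)V'-Ru_a\\
&\ge\Bigl(1+\frac1L\Bigr)\Bigl(1-\frac1{4L}\Bigr)V\ge\Bigl(1+\frac1{2L}\Bigr)V .
\end{align*}
Together with \eqref{eq:use}, this bounds the probability of (c) by $2/L$.

\smallskip
Events (b) and (c) concern different jobs, so each candidate fails with probability at most $3/L$. In some layout the failed candidates have weight at most $3\Phi/L$. Steps 1--3 lost at most $3\Phi/L$, which completes the proof.
\end{IEEEproof}

Lemmas~\ref{lem:vcg}--\ref{lem:approx} together give the result of this section.

\begin{theorem}\label{thm:bounded}
Fix $\varepsilon\in(0,1)$ and the number $q$ of goods. For any number of channels and any number of users with explicit package lists, Algorithm~\ref{alg:auction} is deterministic, truthful and individually rational, runs in polynomial time, and has social efficiency at least $(1-\varepsilon)\OPT$.
\end{theorem}

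The case $q=1$, in which each $P_i$ is an interval, is of independent interest.

\begin{corollary}\label{cor:mkp}
Consider any number of knapsacks with arbitrary capacities. Each bidder has a private explicit list of (size, value) pairs and receives space in at most one knapsack. Social efficiency in this auction has a deterministic truthful PTAS.
\end{corollary}

\section{Auction Mechanism Design for the Whole Network}\label{sec:network}

We now allow any number of cells and periods. We cut space and time into tiles by the shifting technique of Hochbaum and Maass \cite{hm}. The gaps between tiles are wide enough that no bid reaches two tiles, and this keeps the optimization exact.

\subsection{Spectrum Allocation Mechanism}

Let $\Lambda=\lceil12/\varepsilon\rceil$. For a \emph{shift} $\sigma\in\{0,\dots,\Lambda-1\}$, call an integer $x$ \emph{cut} if $\lfloor x/r\rfloor\equiv\sigma\pmod\Lambda$. A \emph{tile} is a product of three maximal intervals of uncut integers, two for the cell and one for the period. It forms a bounded market with at most $r^4\Lambda^3$ goods, all $m$ channels and all $n$ users. In this market we restrict every job to the goods of the tile, and delete every package in which some job has no good left. Plans in a tile are defined with accuracy $\varepsilon/2$.

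The range $\mathcal R$ consists of the allocations obtained from one shift and one plan in each of its tiles, such that every user holds leases in at most one tile. These are valid allocations. Indeed, two distinct tiles either have no period in common or have all their cells more than $r$ apart. The range does not depend on the bids.

For each shift, the mechanism runs Lemma~\ref{lem:dp} in every tile met by a reported box and takes the union of the resulting allocations. It keeps the best shift and charges the payments \eqref{eq:pay}.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $\varepsilon\in(0,1)$. For $r$-local markets as defined in Section~\ref{sec:prelim}, with any numbers of users, channels, cells and periods, there is a deterministic, truthful and individually rational polynomial-time auction with social efficiency at least $(1-\varepsilon)\OPT$.
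\end{theorem}
\begin{IEEEproof}
Fix a shift. In an allocation of $\mathcal R$ with this shift, each user obtains its value from a single tile. The efficiency is therefore at most the sum of the optimal plan values of the tiles. Conversely, a box of side $r$ meets at most one tile, so each user has a nonempty list in at most one tile. By Lemma~\ref{lem:dp}, the union of the computed plans belongs to $\mathcal R$ and attains this sum. At most $n$ tiles have to be solved. So the mechanism optimizes exactly over $\mathcal R$ in polynomial time, for every profile of reports. Lemma~\ref{lem:vcg} gives truthfulness and individual rationality.

Along each axis, a box meets at most two of the intervals on which $\lfloor x/r\rfloor$ is constant. It thus contains a cut coordinate for at most six shifts. Take an optimal allocation. For some shift, the users whose boxes have no cut coordinate obtain total value at least $(1-6/\Lambda)\OPT$. Each of these boxes lies inside one tile, and trimming the leases to the boxes does not change the values. Lemma~\ref{lem:approx}, applied in every tile, gives efficiency at least $(1-\varepsilon/2)^2\OPT\ge(1-\varepsilon)\OPT$.
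\end{IEEEproof}

\section{Hardness Results}\label{sec:hard}

We next show that the bounds in Theorem~\ref{thm:main} cannot simply be dropped. We use the fact that maximum independent set is APX-hard on cubic graphs \cite{ak}.

\begin{theorem}\label{thm:hard}
Suppose that every user lists one package of value $1$. Maximizing social efficiency is APX-hard if any one of the following is allowed, while the other restrictions hold with $r=1$:
\begin{enumerate}
\item windows of unbounded length;
\item windows with arbitrary rational endpoints;
\item an unbounded number of band types;
\item an unbounded interference range;
\item packages of unbounded spatial extent.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\Gamma=(\mathcal V,\mathcal E)$ be a cubic graph with independence number $\alpha$. Since $\alpha\ge|\mathcal V|/4$, we have $|\mathcal E|\le6\alpha$.

Case 1: Use one cell, one band type, one period per edge and one channel per vertex. A channel is idle exactly in the periods of its three edges. For each edge, one user asks for the whole period of that edge. Another $|\mathcal V|$ users each have a long job of length $3$ whose window is the whole horizon. A long job exhausts its channel. If the long jobs use the channel set $I$, the edge jobs that can be served are exactly those whose edge is not inside $I$. The best efficiency for this $I$ is $|\mathcal E|+|I|-e(I)$, where $e(I)$ counts the edges inside $I$. Deleting an endpoint of each such edge leaves an independent set of size at least $|I|-e(I)$. Hence $\OPT=|\mathcal E|+\alpha$, and an allocation of efficiency $(1-\varepsilon)\OPT$ yields an independent set of size at least $(1-7\varepsilon)\alpha$.

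Case 2: Scale the horizon of Case 1 down to one period.

Case 3: Use one cell and one period. Each vertex has a fully idle channel with its own band type. An edge job has length $1/3$ and accepts the band types of its endpoints. A long job has length $1$ and accepts all band types. The analysis of Case 1 applies unchanged.

Case 4: Use one fully idle channel, one period and one cell per vertex, with conflict graph $\Gamma$. In each cell, one user asks for the whole period. The feasible winner sets are the independent sets of $\Gamma$.

Case 5: Use one fully idle channel, one period and one cell per edge, with no conflicts between cells. For each vertex, one user asks for the whole period in the cells of its three edges. Again the feasible winner sets are the independent sets.
\end{IEEEproof}

\section{Literature Reviews}\label{sec:lit}

Truthful spectrum auctions with spatial reuse go back to Zhou \emph{et al.} \cite{zhou}. Feng \emph{et al.} \cite{feng} consider heterogeneous channels with different conflict graphs. Hoefer, Kesselheim and V\"ocking \cite{hkv} treat general valuations, with factors that depend on the conflict graph and the number of channels, and with truthfulness in expectation. Our job model, including the limit of one job per user in a local market, follows \cite{huang}. Sun \emph{et al.} \cite{sun} report a $1-1/e$ guarantee with spatial and temporal reuse for fixed time intervals, and leave flexible windows open. Without incentive constraints, Karakostas and Kolliopoulos \cite{kk} obtain $1-1/e-\varepsilon$ for preemptive jobs with arbitrary windows on unrelated machines.

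Multiple knapsack has a PTAS, and has no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$ \cite{ck}. The latter also rules out a fully polynomial version of our theorems. Fairstein, Kulik and Shachnai \cite{fks} give approximation algorithms under additional constraints such as matroids. These algorithms are not designed to be truthful. The closest deterministic truthful results are the following. Briest, Krysta and V\"ocking \cite{bkv} give a monotone PTAS for a constant number of knapsacks. Chekuri and Gamzu \cite{cg} obtain $2+\varepsilon$ for any number of knapsacks and single-minded bidders. Dobzinski and Nisan \cite{dn} give a maximal-in-range PTAS for multi-minded bidders and one knapsack, and Krysta, Telelis and Ventre \cite{ktv} study a constant number of distinct goods, each in a single pool. Corollary~\ref{cor:mkp} extends the scheme of \cite{dn} to any number of knapsacks. Explicit lists matter here: for black-box valuations, no efficient maximal-in-range mechanism beats the factor $2$ even with one knapsack \cite{dn}.

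Several of our tools are borrowed. Offering the seats of one group to the next is the linear grouping of Fernandez de la Vega and Lueker \cite{fl}. Blocks of geometrically growing size, with a small fraction of the bins emptied, appear for one-dimensional bins in Fairstein \emph{et al.} \cite{fknrs}. Our table replaces their sorting by capacity, which is not available for heterogeneous channels. Fixed families of partitions of the bidders are used to build ranges for combinatorial auctions by Qiu and Weinberg \cite{qw}. To our knowledge, the tree-shaped range and the accounting of the pool along paths are new.

\section{Conclusion}\label{sec:concl}

We have shown that a deterministic truthful auction can come arbitrarily close to the optimal social efficiency, in polynomial time, in every $r$-local spectrum market with fixed $r$. This holds with any number of heterogeneous channels, with spatial reuse, and with private lists of packages that span neighboring cells. Removing any of the locality bounds makes the allocation problem APX-hard.

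Three questions remain. The first is whether the exponent of the running time can be made independent of $\varepsilon$ for package bids. The second is the best deterministic truthful factor for unrestricted windows and arbitrarily many channels. The third is whether the scheme extends to a job that may be divided freely among several channels.

\end{document}
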